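# Understanding the Horizon of Domain-Size Generalization in Markov Logic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the range of domain sizes over which one set of weights can keep a Markov Logic Network (MLN) ahead of the block model, which treats pairs as independent given the observed attributes. The data have unary and binary predicates, and come from a latent-variable (graphon) model with probabilities bounded away from zero. The MLN is quantifier-free, uses only the observed predicates, and has at most $d\ge3$ variables per formula. Let $\alpha=\min\{d-2,4\}$. We prove that if the expected log-loss per pair stays bounded on all sizes from $n$ to $N$, then the advantage over the block model at size $n$ is $O(\min\{1,n/N^{1/\alpha}\})$ per pair. For an explicit data distribution, we construct MLNs that attain this order for all $3\le n\le N$. Hence, a constant advantage at size $n$ can last until size $\Theta(n)$, $\Theta(n^2)$ or $\Theta(n^3)$ with three, four or five variables, and until $\Theta(n^4)$ with any larger fixed number. No regularizer can extend these ranges. On the same data, a Domain-Size Aware MLN keeps a constant advantage at every size $n\ge3$.

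## 1 Introduction

The weights of an MLN are usually learned on a small relational structure and then used on larger ones. Chen, Weitkämper and Malhotra [4] bound the resulting inconsistency in terms of the spread of the weights. They conclude that reducing this spread helps, and their experiments show that regularization raises the log-likelihood of larger target sets. However, one can always avoid the inconsistency by retreating to a block model, which ignores every dependence between pairs. So, *for how long can fixed weights do better than the block model?*

In this paper, we answer this question up to constant factors. We work with unary and binary predicates, and with data generated from independent latent values, with all probabilities bounded away from zero. Our measure is the expected target-set log-likelihood, whose empirical version is reported in [4].

Theorem 1 covers every quantifier-free MLN over the observed predicates with at most $d\ge3$ variables per formula, however its formulas and weights were found. Suppose it gains a constant per pair at size $n$, and its loss per pair stays bounded from there to size $N$. Then
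$$N=O\big(n^{\min\{d-2,\,4\}}\big).$$
Theorem 2 shows that this horizon is attained, for every $d\ge3$, on a simple distribution with one binary predicate. Each additional variable extends the horizon by a factor $n$ up to the sixth, and further variables do not change the exponent.

These results locate the limits of the approach in [4]. Keeping the error term of [4] proportional to the number of atoms it concerns allows only a linear horizon (Remark 1). Suitable weights reach a quartic horizon, and no fixed weights go further. In particular, an MLN that beats the block model at even one size has unbounded loss per pair. We also give a theoretical answer to a question raised in [4], by separating domain-aware from domain-unaware weights.

## 2 Related work

Shalizi and Rinaldo [17] and Jaeger and Schulte [7] showed that exponential random graph models and MLNs are rarely *projective*, that is, consistent under passing to a subdomain. Malhotra and Serafini [12] characterized the projective two-variable MLNs through the relational block model, which is our baseline. These works concern exact consistency. We ask only for bounded loss per pair, on a finite range of sizes.

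Several works study the limit of a given MLN as the domain grows [10, 16, 19], or rescale its weights with the domain size [14, 20]. Kuželka et al. [11] note that, with fixed weights, the formulas with the most variables often dominate on large domains. Chatterjee and Diaconis [3] show that many exponential random graphs with rescaled weights resemble Erdős–Rényi graphs. Tahmasebi and Weber [18] give sample complexity lower bounds for size generalization when the target transfers exactly between sizes. The obstruction we find persists with unlimited data.

The closest work is [4], from which we take the decomposition into $k$-weight functions. To our knowledge, no earlier work determines the horizon. Our proof uses the Hoeffding decomposition [6, 9] and a standard fourth-moment argument [1]. It also uses an idea from [2, 5]: to raise a polynomial above its mean, set some variables at random and bias the others along the resulting gradient.

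## 3 Background

### 3.1 Basic Definitions

We write $[n]=\{1,\dots,n\}$ and $[n:N]=\{n,\dots,N\}$. Graphs are identified with their edge sets, and $\xi^J=\prod_{e\in J}\xi_e$. We use three standard facts.

- **Finite dimension.** On a finite-dimensional space all norms are equivalent. A linear functional that vanishes wherever a seminorm vanishes is bounded by a multiple of that seminorm.
- **Bonami's inequality** [15]. A polynomial $f$ of degree $t$ in independent uniform signs satisfies $\|f\|_p\le(p-1)^{t/2}\|f\|_2$ for $p\ge2$.
- **McDiarmid's inequality** [13]. If changing the $i$-th of several independent variables changes $f$ by at most $c_i$, then $\log\mathbb E e^{\lambda(f-\mathbb Ef)}\le\lambda^2\sum_ic_i^2/8$.

### 3.2 First-Order Logic

We fix a finite language of unary and binary predicates. The set of interpretations, or *worlds*, on $[n]$ is $\Omega^{(n)}$, and $\omega\downarrow S$ is the restriction of $\omega$ to $S$. The *type* of an element $u$ lists the truth values of the atoms that mention only $u$. The *table* $A_{uv}$ lists those of the atoms that mention both $u$ and $v\neq u$. Thus $A_{vu}$ is the mirror image of $A_{uv}$.

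**Definition 1 (source).** A source draws independent, identically distributed latent values $x_1,x_2,\dots$. The type of $u$ is a function $\tau(x_u)$, and every type has positive probability. Given the latent values, the tables of different pairs are independent, and $A_{uv}$ has law $W(x_u,x_v)$. The measurable kernel $W$ respects mirror images, and gives every table probability at least some fixed $\delta>0$.

Sources are projective; see [8] for the general representation of projective families. We write $\mathbb E$ for expectation under the source.

**Example 1.** There is one binary predicate $\mathtt{Follows}$. Each person is secretly active or passive, with equal probability. Given this, the atoms $\mathtt{Follows}(u,v)$ with $u\ne v$ are independent. They hold with probability $3/4$ if $u$ is active and $1/4$ otherwise. The atoms $\mathtt{Follows}(u,u)$ are independent fair coins, which we include in $x_u$.

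## 4 Learning in Markov Logic

An MLN $\Phi$ is a finite set of quantifier-free, constant-free formulas with real weights. Its *arity* is the largest number of variables in a formula. Following [4], we ground distinct variables to distinct elements, and let $w_k$ be the exponential of the total weight of the true groundings of $k$-variable formulas. Put $h_k=\log w_k$. By [4, Lemma 1], an MLN of arity at most $d$ has distribution
$$P^{(n)}_\Phi(\omega)=\frac{e^{H_n(\omega)}}{Z(n)},\qquad H_n(\omega)=\sum_{k=1}^d\ \sum_{S\subseteq[n],\,|S|=k}h_k(\omega\downarrow S).\tag{1}$$
Conversely, any isomorphism-invariant functions $h_k:\Omega^{(k)}\to\mathbb R$ arise from an MLN, with one conjunction of literals for each $k$-world. The *loss* of $\Phi$ at size $n$ is
$$L_n(\Phi)=\mathbb E\big[-\log P^{(n)}_\Phi\big]=\log Z(n)-\mathbb EH_n .$$

**Definition 2 (block model and gain).** The block model of a source replaces $W(x_u,x_v)$ by its conditional mean $\bar W$ given the types of $u$ and $v$. We write $\bar{\mathbb E}$ for its expectation and $B_n$ for its loss. The gain of $\Phi$ is $G_n(\Phi)=B_n-L_n(\Phi)$.

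The block model is a projective MLN of arity two. It agrees with the source on 2-worlds, so $B_n$ is also its entropy. Clearly $G_n(\Phi)\le B_n=O(n^2)$.

**Lemma 1.** $G_n(\Phi)\le\sum_{k=3}^d\binom nk\big(\mathbb Eh_k-\bar{\mathbb E}h_k\big)$.

*Proof.* Jensen's inequality gives $\log Z(n)\ge B_n+\bar{\mathbb E}H_n$. Hence $G_n\le\mathbb EH_n-\bar{\mathbb E}H_n$, and the terms with $k\le2$ cancel. ∎

**Remark 1.** For a sample of size $n$ in a domain of size $N$, the error term of [4] is
$$\log\Delta=\sum_k\Big[\tbinom Nk-\tbinom nk-\tbinom{N-n}k\Big]\log\frac{w_k^{\max}}{w_k^{\min}}.$$
For $k\ge3$ the bracket is at least $n\binom{N-n}{k-1}$. So for $N\ge2n$, Lemma 1 gives $G_n\le\big(\frac n{N-n}\big)^2\log\Delta$. The objective $-\log P_\Phi^{(n)}+\log\Delta$ of [4, Corollary 1] therefore has expectation at least $B_n$. Moreover, there are $\Theta(nN)$ atoms linking the sample to the rest of the domain, and $\log\Delta=O(nN)$ forces $G_n=O(n^3/N)$.

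We make no assumption on $\Delta$, and require only the following.

**Definition 3 (stability).** $\Phi$ is $K$-stable on $[n:N]$ if $L_m(\Phi)\le Km^2$ for every $m\in[n:N]$.

Any MLN that does no worse than fair coin flips on these sizes is $K$-stable, with $K$ depending only on the language.

## 5 Stable Weights Across Domain Sizes

In this section, we bound the terms in Lemma 1. Fix a source, $d\ge3$ and $K$. The symbols $\lesssim$, $\asymp$ and $O$ hide constants that depend only on these. Put
$$\alpha=\min\{d-2,4\},\qquad\theta=N^{-1/\alpha}.$$
Throughout, $\Phi$ has arity at most $d$ and is $K$-stable on $[n:N]$, where $n\theta\le1/2$ and $N$ is sufficiently large. Adding a constant to $h_k$ does not change the distribution, so we assume $\mathbb Eh_k=0$. Then
$$H_m(\omega)\le\log Z(m)=L_m(\Phi)\le Km^2\qquad\text{for all }m\in[n:N],\ \omega\in\Omega^{(m)}.\tag{2}$$

### 5.1 The Spread of the Weights

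**Lemma 2.** Let $y_0,\dots,y_d$ lie in a normed space, and let $0\le\ell\le d$. If $\big\|\sum_i\binom{m-\ell}iy_i\big\|\le\Lambda$ for all integers $m\in[N/2,N]$, then $\|y_i\|\lesssim\Lambda N^{-i}$.

*Proof.* The sum is a polynomial in $m$ of degree at most $d$. Lagrange interpolation at $d+1$ integers spaced at least $N/(4d)$ apart bounds the coefficient of $m^t$ by $O(\Lambda N^{-t})$. The vector $y_i$ is the $i$-th forward difference at $m=\ell$. This is a fixed linear combination of the coefficients with $t\ge i$. ∎

Let $\mathbb E_S$ denote conditional expectation given the latent values and tables within $S$.

**Lemma 3.** For $\ell\le k\le d$, we have $\|\mathbb E_{[\ell]}h_k\|_\infty\lesssim N^{2-k+\ell/2}$.

*Proof.* Since $\mathbb E_S\mathbb E_T=\mathbb E_{S\cap T}$, the operators $\pi_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\mathbb E_T$ satisfy $\mathbb E_T\pi_S=0$ unless $S\subseteq T$. Put $h_{k,\ell}=\pi_{[\ell]}h_k$, a symmetric function of the latent values and tables on $\ell$ elements. For an integer $m\in[N/2,N]$,
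$$H_m=\sum_{\ell=1}^d\sum_{|S|=\ell}f_\ell(S),\qquad f_\ell=\sum_{k=\ell}^d\binom{m-\ell}{k-\ell}h_{k,\ell}.$$
A product of terms $f_\ell(S)$ has mean zero if some element lies in exactly one of the sets. In particular, the fourth moment of $\sum_{|S|=\ell}f_\ell(S)$ involves only quadruples covering at most $2\ell$ elements. Hence
$$\|H_m\|_2^2=\sum_\ell\binom m\ell\|f_\ell\|_2^2,\qquad\|H_m\|_4\lesssim\sum_\ell m^{\ell/2}\|f_\ell\|_\infty.$$
Each $f_\ell$ lies in a finite-dimensional space of bounded functions that depends on neither $\Phi$ nor $m$. Thus $\|f_\ell\|_\infty\lesssim\|f_\ell\|_2$ and $\|H_m\|_4\lesssim\|H_m\|_2$.

Hölder's inequality gives $\|H_m\|_2^3\le\|H_m\|_1\|H_m\|_4^2$. As $H_m$ has mean zero, (2) yields
$$\|H_m\|_2\lesssim\|H_m\|_1=2\,\mathbb E\max\{H_m,0\}\lesssim N^2 .$$
So $\|f_\ell\|_\infty\lesssim N^{2-\ell/2}$, and Lemma 2 gives $\|h_{k,\ell}\|_\infty\lesssim N^{2-k+\ell/2}$. Finally, $\mathbb E_{[\ell]}h_k=\sum_{S\subseteq[\ell]}\pi_Sh_k$. ∎

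The case $\ell=k$ is a converse to the recommendation of [4]: stability *forces* $\log(w_k^{\max}/w_k^{\min})\lesssim N^{2-k/2}$. This suffices for $k\ge6$. For $k\le5$ we need finer information, which we get by perturbing the source.

### 5.2 Perturbing the Source

**Definition 4 (pattern).** An *edge function* is a measurable $\sigma(x,y,\gamma)\in[-1,1]$ that has mean zero when the table $\gamma$ is drawn from $W(x,y)$. A *pattern* $F$ is a nonempty graph without isolated vertices whose edges carry edge functions, each read in a fixed direction. We put $\sigma_F=\prod_{uv\in F}\sigma_{uv}(x_u,x_v,A_{uv})$ and $c_m(F)=\mathbb E[H_m\sigma_F]$.

Let $F$ have $\ell$ vertices, renamed to $[\ell]$. A term of (1) contributes to $c_m(F)$ only if its set contains every edge of $F$. Hence
$$c_m(F)=\sum_{k=\ell}^d\binom{m-\ell}{k-\ell}\mathbb E[h_k\sigma_F],\tag{3}$$
which is zero if $\ell>d$. For $m\le N$, Lemma 3 gives
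$$|\mathbb E[h_k\sigma_F]|\lesssim N^{2-k+\ell/2},\qquad|c_m(F)|\lesssim N^{2-\ell/2}.\tag{4}$$

Now let $F$ be a connected pattern on $[k]$, with $3\le k\le5$ and $12\in F$. For $m\in[n:N]$, choose disjoint sets $V_1,\dots,V_k\subseteq[m]$ of size $M=\lfloor m/k\rfloor$. For each $ij\in F$, join all of $V_i$ to all of $V_j$ by edges carrying $\sigma_{ij}$.

For any numbers $\xi_e\in[-1,1]$ on these edges, $\prod_e(1+\xi_e\sigma_e)$ is a probability density with respect to the source. By (2), every random choice of $\xi$, made independently of the source, satisfies
$$\sum_{J\ne\emptyset}c_m(J)\,\mathbb E\xi^J\le Km^2,\tag{5}$$
where $J$ ranges over the sets of these edges.

A *copy* of $F$ is obtained by choosing one vertex in each $V_i$. Edges between $V_1$ and $V_2$ are called *roots*, so each copy has one root. A *family* is a set of copies with distinct roots. For a family, we use the following notation:

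- $j$ is its number of copies.
- $J$ is the set of edges that lie in an odd number of its copies.
- $\ell$ is the number of vertices of $J$. These vertices are *visible*.
- $g$ is the number of other vertices covered by its copies. These are *hidden*.

The roots of a family lie in $J$. So when $\ell\le d$, there are $O(1)$ possible triples $(j,\ell,g)$, and $O(M^{\ell+g})$ families for each.

**Lemma 4.** Let $m\in[n:N]$ with $m\ge\lfloor N^{1/4}\rfloor$. Assume that either

(i) $\lambda=(k-1)/2$, or

(ii) $\lambda=1$, $k=4$, $F$ contains the cycle $1234$, and $m=\lfloor\theta^{-2}\rfloor$.

Then, uniformly in $\varepsilon\in(0,1]$,
$$\varepsilon M^{k-\lambda}|c_m(F)|\lesssim M^2+\varepsilon^2\sum_{\text{families with }j\ge2}M^{-\lambda j}|c_m(J)|.$$

*Proof.* After negating an edge function if necessary, $c_m(F)\ge0$. Give the non-root edges independent symmetric variables $\zeta_e$ of variance one, specified below. For each root $r$, put
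$$\zeta_r=\varepsilon M^{-\lambda}\sum_{\text{copies }C\ni r}\zeta^{C\setminus\{r\}}.$$
Expanding $\mathbb E\zeta^J$ gives a sum over the families whose roots are those of $J$. A family contributes only if $J$ is its set of odd edges. It then contributes $O(\varepsilon^jM^{-\lambda j})$, and a single copy contributes exactly $\varepsilon M^{-\lambda}$. There are $M^k$ copies, so the lemma would follow from (5) with $\xi=\zeta$. It remains to replace $\zeta$ by a vector with entries in $[-1,1]$.

(i) Use uniform signs on the non-root edges, and obtain $\xi$ by clipping $\zeta$ to $[-1,1]$. Each $\zeta_r$ is a sum of $M^{k-2}$ distinct monomials, so $\|\zeta_r\|_2\le M^{-1/2}$. Also $|\xi_r-\zeta_r|\le|\zeta_r|^t$ for every $t\ge1$. The inequalities of Bonami and Hölder give $\mathbb E\xi^J=\mathbb E\zeta^J+O_t(M^{-t/2})$ for all $J$ with at most $d$ vertices. For a large fixed $t$, the total error in (5) is $O(1)$ by (4).

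(ii) Use standard Gaussians between $V_3$ and $V_4$, and uniform signs on the other non-root edges. Given the signs, these Gaussians and the variables $\zeta_r/\varepsilon$ are jointly Gaussian with variance one.

A correlation that involves at most one root is $0$ or $\pm1/M$. For distinct roots $uv$ and $u'v'$, the correlation is an average of signs over $w\in V_3$, times an average of signs over $z\in V_4$. If $v\ne v'$, the signs in the first average are independent and uniform, because of the factor $\zeta_{vw}$. If $u\ne u'$, the same holds for the second average. So every correlation $\rho$ satisfies $\mathbb E|\rho|^5\lesssim M^{-5/2}$.

Let $\varphi$ be the bounded function of Lemma 9 in the appendix. Put $\xi_e=\varphi(\zeta_e)$ between $V_3$ and $V_4$, put $\xi_r=\varepsilon\varphi(\zeta_r/\varepsilon)$ on the roots, and keep the signs. That lemma gives
$$\mathbb E\xi^J=4^{-p}\,\mathbb E\zeta^J+O(M^{-5/2}),$$
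where $p$ counts the edges of $J$ of the first two kinds. Every copy has $p=2$. By (4), the total error in (5) is
$$\lesssim\sum_{\ell\le d}M^{3/2}\big(M/\sqrt N\big)^{\ell-4}\lesssim M^2 .$$
Here we used $\sqrt N\lesssim M\le N$, and $M\asymp\sqrt N$ when $d\ge6$. ∎

The next lemma controls the sum over families. Its proof is combinatorial, and appears in the appendix.

**Lemma 5.** Consider a family with $j\ge2$, and put $s=jk-\ell-2g$.

(a) If $\ell\le5$, then either $s\ge j$, or $s=j-1$ and $J$ is connected.

(b) If $F$ has minimum degree at least two, then so does $J$.

(c) Let $k=5$, let $F$ have minimum degree at least two, and let no vertex other than $1$ be a cut vertex. Then $\ell+3g\le6j-2$ or $(j,\ell,g)=(2,5,2)$.

(d) Let $k=4$, and let $F$ contain the cycle $1234$. Then either $g\le j-2$, or $g=j-1$ and $\ell=4$.

### 5.3 Formulas with at Most Five Variables

**Lemma 6.** Let $d\le5$. If $F$ is a connected pattern on $\ell\ge3$ vertices and $\ell\le k\le d$, then $|\mathbb E[h_k\sigma_F]|\lesssim N^{(3-\ell)/2-(k-\ell)}$.

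*Proof.* Fix an integer $m\in[N/2,N]$, so that $M\asymp N$. Let $\Lambda$ be the supremum of $N^{(\ell+1)/2}|c_m(F)|$ over all connected patterns, where $\ell\in\{3,4,5\}$ is the number of vertices. Apply Lemma 4(i) to a pattern attaining at least $\Lambda/2$.

The families with parameters $(j,\ell,g)$ contribute $O(M^{(\ell+j-s)/2})\max|c_m(J)|$ to the sum. If $s\ge j$, this is $O(N^2)$ by (4). Otherwise it is $O(\Lambda)$ by Lemma 5(a). Hence $\varepsilon\Lambda\lesssim N^2+\varepsilon^2\Lambda$, and a small constant $\varepsilon$ gives $\Lambda\lesssim N^2$. Now apply Lemma 2 to (3). ∎

For every $d\ge3$, a connected pattern on $\ell\in\{3,4,5\}$ vertices, with $\ell\le d$, therefore satisfies
$$c_m(F)=\mathbb E[h_\ell\sigma_F]+O(m\theta^{2\ell-4})\qquad(m\le N).\tag{6}$$
Indeed, for $d\ge6$ the remaining terms of (3) are $O(mN^{1-\ell/2})$ by (4). For $d\le5$ they are $O(mN^{(1-\ell)/2})$ by Lemma 6, and occur only for $(\ell,d)=(3,4),(3,5),(4,5)$.

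Let $\beta_k$ be the supremum of $|\mathbb E[h_k\sigma_F]|$ over the patterns on $k$ vertices with minimum degree at least two. For $k\le5$ such patterns are connected.

**Lemma 7.** $\beta_k\lesssim\theta^{k-2}$ for $3\le k\le\min\{d,5\}$.

*Proof.* We treat $k=5,4,3$ in this order, each at its own domain size $m=\lfloor\theta^{2-k}\rfloor\in[n:N]$. We must show $\beta_k\lesssim1/M$. Choose $F$ attaining at least $\beta_k/2$. For $\ell=k$, the error in (6) is $O(1/M)$.

*Case $k=5$.* For $d=5$, this is Lemma 6. Let $d\ge6$, so that $N\asymp M^{4/3}$. If $F$ has a cut vertex, then $F$ consists of two triangles sharing that vertex, and we label it $1$. Apply Lemma 4(i), with $\lambda=2$.

By (4), the families with $\ell+3g\le6j-2$ contribute $O(M^{(\ell+3g-6j+8)/3})=O(M^2)$. By Lemma 5(b,c) and (6), the others contribute $O(M^3\beta_5+M^2)$. Thus
$$\varepsilon M^3\beta_k\lesssim M^2+\varepsilon^2M^3\beta_k,\tag{7}$$
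and a small constant $\varepsilon$ finishes the case.

*Case $k=4$.* The graph $F$ contains a 4-cycle, which we label $1234$. Apply Lemma 4(ii). The families with $g\le j-2$ contribute $O(M^{\ell-2})\max|c_m(J)|$.

For $\ell\ne5$, this is $O\big(M^2(M/\sqrt N)^{\ell-4}\big)=O(M^2)$ by (4). For $\ell=5$, Lemma 5(b), (6) and the previous case bound it by $O(M^3(\theta^3+M\theta^6))=O(M^2)$. By Lemma 5(b,d), the other families contribute $O(M^3\beta_4+M^2)$. We again obtain (7).

*Case $k=3$.* We may assume $\mathbb E[h_3\sigma_F]\ge0$. In (5), take $\xi_{uv}=y_uy_v$ for independent uniform signs $y_u$. Then $\mathbb E\xi^J$ is $1$ if all degrees of $J$ are even, and $0$ otherwise.

The even graphs on three vertices are the $M^3$ copies of $F$. An even graph on $\ell\ge4$ vertices has $|c_m(J)|\lesssim\theta^{\ell-2}$. This follows from (6) and the previous cases for $\ell\le5$, and from (4) for $\ell\ge6$. Since $M\asymp1/\theta$, these graphs contribute $O(M^2)$. Hence $M^3\beta_3\lesssim M^2$. ∎

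We now pass from patterns to the block model. For a set $T$ of pairs in $[k]$, let $\nu_T$ denote expectation when the pairs in $T$ use $\bar W$ and the others use $W$.

**Lemma 8.** $|\nu_T(h_k)|\lesssim\theta^{k-2}$ for $4\le k\le d$ and every $T$.

*Proof.* For $k\ge6$, Lemma 3 gives $\|h_k\|_\infty\lesssim\theta^{2k-8}\le\theta^{k-2}$.

Let $k\in\{4,5\}$. For a mean-zero function $h$ on $\Omega^{(k)}$, let $\|h\|_*$ be the supremum of $|\mathbb E[h\sigma_F]|$ over the patterns within $[k]$ that miss a vertex or have minimum degree at least two.

We claim that $\|h_k\|_*\lesssim\theta^{k-2}$. Lemma 7 covers the patterns on $k$ vertices. For $\ell<k$ vertices, (4) gives a bound of order $1/N\le\theta^{k-2}$, unless $(k,\ell)=(4,3)$. In that case, use (4) if $d\ge6$ and Lemma 6 if $d\le5$.

By finite dimension, it now suffices to prove that $\|h\|_*=0$ implies $\nu_T(h)=0$.

*Step 1: the form of $h$.* Fix the types $a_1,\dots,a_k$ and a reference table $\gamma_0$. Expand $h$ in the monomials $\prod_{e\in F}\mathbf 1[A_e=\gamma_e]$, where all $\gamma_e\ne\gamma_0$. Suppose that in some monomial with nonzero coefficient, all $k$ vertices have degree at least two. Choose one with $F$ maximal, and give each $e=uv\in F$ the edge function
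$$\sigma_e(x,y,\gamma)=\delta\,\mathbf 1[\tau(x)=a_u,\tau(y)=a_v]\,\frac{\mathbf 1[\gamma=\gamma_e]-\mathbf 1[\gamma=\gamma_0]}{W(x,y)(\gamma)}.$$
Then $\mathbb E[h\sigma_F]$ is a positive multiple of that coefficient, a contradiction. So every monomial of $h$ has a vertex of degree at most one.

*Step 2: splitting latent values.* Give each element a random type, and several latent values drawn independently given that type. For $U\subseteq[k]$, define an expectation $\nu^U$ as follows. An element outside $U$ uses one value in all its pairs. An element of $U$ uses a separate value in each of its pairs in $T$, and one common value in its other pairs. Each table is drawn from $W$ at the two values used. Then $\nu^{[k]}=\nu_T$.

If $u$ has degree at most one in a monomial, the monomial involves at most one value of $u$. Its mean given the types is therefore the same whether or not $u\in U$. By Step 1,
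$$\sum_{U\subseteq[k]}(-1)^{|U|}\nu^U(h)=0.\tag{8}$$

*Step 3: $\nu^U(h)=0$ for $U\ne[k]$.* Take $u\notin U$. Let $x_u$ be its value, and let $x_v$ be the value that $v$ uses in the pair $uv$. Draw every other value in advance, once for each possible type, and condition on these draws.

The values $x_1,\dots,x_k$ still have the law they have in the source. Given them, the tables are independent, with laws $W_{vw}(x_v,x_w)$ that equal $W$ on the pairs containing $u$. So the conditional mean of $h$ is
$$\mathbb E\Big[h\prod_{e\not\ni u}(1+\sigma'_e)\Big],\qquad\sigma'_e=W_e/W-1 .$$
Each $\delta\sigma'_e$ is an edge function. Expanding the product gives $\mathbb Eh$ and terms whose patterns miss $u$, and all of these vanish.

Only $U=[k]$ remains in (8), so $\nu_T(h)=0$. ∎

## 6 The Generalization Horizon

We can now prove the main bound.

**Theorem 1.** Fix a source as in Definition 1, an integer $d\ge3$, and $K>0$. Let $\alpha=\min\{d-2,4\}$. There is a constant $C$ such that, for all $3\le n\le N$, every MLN $\Phi$ of arity at most $d$ that is $K$-stable on $[n:N]$ satisfies
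$$G_n(\Phi)\le C\,n^2\min\Big\{1,\frac n{N^{1/\alpha}}\Big\}.$$

*Proof.* Since $G_n=O(n^2)$, we may assume that $n\theta\le1/2$ and that $N$ is large. Then Section 5 applies.

For $t\in[-\delta,1]$, the kernel $(1-t)W+t\bar W$ is nonnegative and defines a distribution on worlds. Let $p_k(t)$ be the mean of $h_k$ under it, so that
$$p_k(t)=\sum_Tt^{|T|}(1-t)^{\binom k2-|T|}\nu_T(h_k).$$
We have $p_1=p_2=0$. For $k\ge4$, Lemma 8 gives $|p_k(t)|\lesssim\theta^{k-2}$. Averaging (2) at $m=\lfloor1/\theta\rfloor$ gives $\sum_k\binom mkp_k(t)\le Km^2$, and hence
$$p_3(t)\le O(\theta)\qquad\text{for all }t\in[-\delta,1].$$

Write $p_3(t)=b_1t+b_2t^2+b_3t^3$. We make three observations.

1. We have $2b_2\delta^2=p_3(\delta)+p_3(-\delta)$, so $b_2\le O(\theta)$.
2. We have $b_3=\mathbb E[h_3\sigma_{12}\sigma_{13}\sigma_{23}]$ with $\sigma=\bar W/W-1$. So $|b_3|\le\delta^{-3}\beta_3\lesssim\theta$ by Lemma 7.
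3. If just one pair uses $W$ and the others use $\bar W$, the world has the law of the block model. So $p_3'(1)=0$, that is, $b_1=-2b_2-3b_3$.

Together they give $-p_3(1)=b_2+2b_3\le O(\theta)$. Since $p_k(1)=\bar{\mathbb E}h_k$, Lemma 1 yields
$$G_n(\Phi)\le-\sum_{k=3}^d\binom nkp_k(1)\le O\Big(\sum_{k=3}^dn^k\theta^{k-2}\Big)=O(n^3\theta).\qquad∎$$

**Corollary 1.** In the setting of Theorem 1, if $G_n(\Phi)\ge\varepsilon n^2$ with $\varepsilon>0$, then $N\le(Cn/\varepsilon)^\alpha$.

**Corollary 2.** For every source and every MLN $\Phi$, either $G_n(\Phi)\le0$ for all $n$, or $\sup_mL_m(\Phi)/m^2=\infty$.

The first is a rearrangement of Theorem 1. For the second, suppose the supremum is finite, fix $n\ge3$, and let $N\to\infty$. Lemma 1 covers $n\le2$.

**Remark 2.** Positivity cannot be dropped from Definition 1. Suppose the data form an equivalence relation with two equally likely hidden classes, so that $B_n=\binom n2\log2$. Let $h_3$ be $0$ on the 3-worlds that can occur and $-3$ on the others. Given the types and the tables at element $1$, at most one value of each other table avoids a penalty. Hence $L_n\le O(n)+\binom n2\log(1+3e^{-3})$, and this fixed MLN gains $\Omega(n^2)$ for all large $n$.

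## 7 Attaining the Horizon

Our construction rewards a three-variable statistic that distinguishes the source from its block model. Used alone, the reward would overwhelm the model on large domains. We restrain it by a squared penalty, which costs little on the data because the terms of the statistic are uncorrelated.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. For the source of Example 1, every $d\ge3$ and every $N\ge3$, some MLN $\Phi$ of arity at most $d$ satisfies
$$G_n(\Phi)\ge c\,n^2\min\Big\{1,\frac n{N^{1/\alpha}}\Big\}\qquad\text{for all }n\in[3:N].$$
In particular, $\Phi$ is $(\log2)$-stable on $[3:N]$.

*Proof.* We may assume $d\le6$, so that $N=\theta^{2-d}$. The block model is uniform. Hence $B_n=n^2\log2$ and
$$G_n=\mathbb EH_n-\log\bar{\mathbb E}e^{H_n}.\tag{9}$$

*The statistic.* Let $Y_{uv}=\pm1$ encode the truth value of $\mathtt{Follows}(u,v)$. For $S=\{u,v,w\}$, put
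$$q(S)=\big(Y_{uv}Y_{uw}-\tfrac14\big)\big(Y_{vu}Y_{vw}-\tfrac14\big)\big(Y_{wu}Y_{wv}-\tfrac14\big),\qquad Q=\sum_{|S|=3}q(S).$$
Under the source, the rows $(Y_{uv})_v$ are independent and each factor has mean zero. So $\mathbb EQ=0$, distinct triples are uncorrelated, and $\mathbb Eq(S)^2=(15/16)^3\le1$.

Under the block model, $\bar{\mathbb E}Q=-\binom n3/64\le-n^3/1728$. Changing one atom changes $Q$ by at most $4n$. With $\eta=10^{-4}$, McDiarmid's inequality gives
$$\log\bar{\mathbb E}e^{\lambda Q}\le-\frac{\lambda n^3}{1728}+2\lambda^2n^4\le-3\eta\lambda n^3\qquad(0\le\lambda\le\eta/n).\tag{10}$$

*The MLN.* Put $r=6-d$, and
$$D=\sum_{|U|=r}\Big(\sum_{S\supseteq U}q(S)\Big)^2,\qquad H_n=aQ-bD,\qquad a=\eta^3\theta,\quad b=\eta^4/N.$$
We have $D=\sum_{S,S'}\binom{|S\cap S'|}rq(S)q(S')$. Each nonzero term involves at most $6-r=d$ elements, and its coefficient does not depend on $n$. So $H_n$ has the form (1).

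Since the triples are uncorrelated, $\mathbb ED\le\binom3r\binom n3\le n^3/2$. By the Cauchy–Schwarz inequality, $D\ge Q^2/n^r$ in every world.

*Sizes with $an\le\eta$.* Use $H_n\le aQ$ in (9), together with (10) and $1/N\le\theta$:
$$G_n\ge3\eta^4\theta n^3-\frac{\eta^4n^3}{2N}\ge\eta^4\theta n^3.$$

*Sizes with $an>\eta$.* Here $n\theta>1$, which forces $d\ge4$ because $n\le N$. Put $\lambda=\eta/n<a$. Completing the square gives
$$H_n\le\lambda Q+\frac{a^2n^r}{4b}=\lambda Q+\frac{\eta^2n^2}4(n\theta)^{4-d}\le\lambda Q+\frac{\eta^2n^2}4.$$
By (9) and (10), $G_n\ge3\eta^2n^2-\eta^2n^2/4-\eta^4n^2/2\ge\eta^4n^2$.

So $c=\eta^4$ works. ∎

Taking $N=n^\alpha$ gives one MLN that gains at least $cm^2$ at every size $m\in[n:n^\alpha]$. This matches Corollary 1. The constant $c$ is very small and has not been optimized; the theorem concerns rates of growth.

A Domain-Size Aware MLN [14] divides the weight of a formula by $n^t$, where $t$ is the largest number of its variables missing from one of its atoms.

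**Corollary 3.** For the source of Example 1, some Domain-Size Aware MLN of arity three gains at least $3\eta^2n^2$ at every size $n\ge3$. No MLN with fixed weights, of any arity, has positive gain at all large sizes.

*Proof.* Express $\eta Q$ by weighted conjunctions of the six atoms between three distinct variables. Each atom misses exactly one variable, so rescaling gives $H_n=(\eta/n)Q$. The first claim follows from (9) and (10). The second follows from Corollary 2. ∎

## 8 Conclusion

We have determined how far fixed weights can generalize across domain sizes, for positive latent-variable sources over unary and binary predicates. With $d\ge3$ variables per formula, a constant advantage per pair over the block model at size $n$ is compatible with bounded loss per pair only up to size $O(n^{\min\{d-2,4\}})$. One explicit source attains this bound for every $d$. Thus fixed weights can generalize much further than their spread suggests, but beyond a quartic horizon they must change with the domain size. The horizon of other individual sources remains open, as does the case of predicates of higher arity.

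## Appendix

*Proof (of Lemma 5).* Let $t(u)$ be the number of copies through a covered vertex $u$, and call $u$ *shared* if $t(u)\ge2$. If $u\in V_i$ and $ii'\in F$, then the number of edges of $J$ from $u$ to $V_{i'}$ has the parity of $t(u)$. So hidden vertices have even $t(u)$. Every neighbor of a hidden vertex in a copy is shared, since the edge between them cancels. The ends of the roots are visible.

**(a)** Since $\sum_ut(u)=jk$, we have
$$s=\sum_{u\text{ visible}}(t(u)-1)+\sum_{u\text{ hidden}}(t(u)-2),$$
and all terms are nonnegative.

Let $j=2$. Then $s$ counts the shared visible vertices. The copies intersect, because otherwise $\ell=2k\ge6$. From any unshared vertex, take a shortest path in its copy to a shared vertex. This path lies in $J$. As unshared vertices exist, $s\ge1$. If $s=1$, all these paths end at the same vertex, so $J$ is connected.

Let $j\ge3$. The roots form a graph $R\subseteq J$ on $\ell_0\le5$ vertices, and these vertices contribute $2j-\ell_0$ to $s$.

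If $R$ were disconnected, it would have five vertices and an isolated edge. The copy through that edge joins one of its unshared ends to a vertex outside $V_1\cup V_2$. This edge does not cancel, so $\ell\ge6$, a contradiction.

Hence $R$ is connected, $\ell_0\le j+1$, and $s\ge j-1$. In case of equality, $\ell_0=j+1\ge4$. Then $J$ has at most one further vertex, so it is connected.

**(b)** If $t(u)$ is odd, then $u$ has an edge of $J$ into each of at least two neighboring parts. If $t(u)$ is even, then its degree in $J$ is even.

**(c)** Let $j=2$, so that $\ell+3g=10-s+g$, and suppose $g>s$. The $s$ shared visible vertices separate the hidden vertices of a copy from its unshared vertices. So $s\ge1$, and $s+g\le4$ forces $s=1$. By the degree condition, each side of this cut vertex has at least two vertices. Hence $g=2$ and $\ell=5$.

Let $j\ge3$. Each covered vertex $u$ pays every copy through it $1/t(u)$ if it is visible, and $3/t(u)$ if it is hidden. The total paid is $\ell+3g$. Call $u$ *heavy* if it is hidden and $t(u)=2$. A heavy vertex pays $3/2$, and every other vertex pays at most $1$. An end of the root that is adjacent to a heavy vertex pays at most $1/2$.

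Each copy receives at most $11/2$:

- With at most one heavy vertex, this is immediate.
- With two, some end of the root is adjacent to a heavy vertex, since otherwise the fifth vertex would be a cut vertex other than $1$. The copy receives at most $3+\frac12+2$.
- With three, both ends of the root are adjacent to heavy vertices, by the degree condition. The copy receives at most $\frac92+1$.

Therefore $\ell+3g\le\lfloor11j/2\rfloor\le6j-2$.

**(d)** All hidden vertices lie in $V_3\cup V_4$. Consider the graph formed by the edges between $V_3$ and $V_4$ that the copies use. Take a component with $e$ edges, $j'$ copies and $g'$ hidden vertices. An edge with a hidden end carries a positive even number of copies.

If the component has a visible vertex, orient a spanning tree towards it. Each hidden vertex has its own outgoing edge, so $j'\ge e+g'$.

If all its vertices are hidden, then $j'\ge2e$ and $g'\le e+1$. For $e=1$ we even have $j'\ge4$: two copies alone would have to agree in $V_1$ and $V_2$, for their edges $14$ and $23$ to cancel.

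Thus $j'-g'\ge1$ in every component. If $g\ge j-1$, there is only one component, and one of two cases holds.

- $e=1$, $j=2$ and $g=1$. The copies agree in $V_3$, in $V_4$, and at the end of the root that is next to the hidden vertex on the cycle. They cover five vertices, so $\ell=4$.
- $e=2$, $j=4$ and $g=3$. By symmetry, let the edges be $wz$ and $wz'$ with $w\in V_3$. The two copies through $z$ agree in $V_1$, and hence differ in $V_2$. The same holds for $z'$. The edges from $w$ to $V_2$ cancel, so both pairs of copies use the same two vertices of $V_2$. They therefore use different vertices of $V_1$, and $\ell=4$. ∎

**Lemma 9.** The function $\varphi(x)=(8e^{1/2}\sin x-e^2\sin2x)/24$ takes values in $[-1,1]$. Let $X_1,\dots,X_p$ be jointly Gaussian with mean zero and variance one, and let all correlations $\rho_{ab}$ with $a\ne b$ satisfy $|\rho_{ab}|\le\rho\le1$. Then
$$\mathbb E\prod_a\varphi(X_a)=4^{-p}\,\mathbb E\prod_aX_a+O_p(\rho^5).$$

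*Proof.* The first claim holds because $8e^{1/2}+e^2<24$. Write
$$\varphi(x)=\sum_{t\in\{\pm1,\pm2\}}\kappa_t\,e^{t^2/2}e^{\mathrm itx},\qquad\kappa_{\pm1}=\pm\frac8{48\mathrm i},\quad\kappa_{\pm2}=\mp\frac1{48\mathrm i}.$$
The numbers $\mu_j=\sum_t\kappa_t(\mathrm it)^j$ satisfy $\mu_1=1/4$ and $\mu_0=\mu_2=\mu_3=\mu_4=0$. The Gaussian characteristic function gives
$$\mathbb E\prod_a\varphi(X_a)=\sum_{t_1,\dots,t_p}\ \prod_a\kappa_{t_a}\cdot\exp\Big(\sum_{a<b}(\mathrm it_a)(\mathrm it_b)\rho_{ab}\Big).$$
Expand the exponential to order four, with remainder $O_p(\rho^5)$. A monomial in the correlations in which index $a$ occurs $j_a\le4$ times carries the factor $\prod_a\mu_{j_a}$. So only perfect matchings of $[p]$ survive, each with coefficient $4^{-p}$.

By Isserlis' formula, $\mathbb E\prod_aX_a$ is the sum of $\prod\rho_{ab}$ over all perfect matchings. Those with more than four pairs contribute $O_p(\rho^5)$. ∎
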